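# Secret Memory and the Harmonic Privacy Loss of Growing Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a database gains $n$ rows in each of $K$ phases, and a curator must answer queries to accuracy $\epsilon$ in every phase. The two mechanisms of Kim [Kim17] lose a harmonic factor $H_K$ in privacy. Both ignore the order of the rows, and everything they remember between phases is public. We ask how much a curator must keep secret to avoid a loss that grows with $K$.

We answer this question for one fixed predicate query under pure differential privacy, when all answers must be accurate simultaneously with constant probability. The curator sees the current database as an unordered multiset, has unlimited public memory, and carries one of $S$ secret states between phases. Let $N=\min(K,1/\epsilon)$ be large, and let $\epsilon n\ge1$.

With no secret state, the optimal privacy parameter is $\Theta(\log^2N)$ times the static optimum. With $S$ states, for $S$ above a constant, the optimal factor lies between two iterated logarithms of $N$, each with $\Theta(S)$ iterations. Hence $\Theta(\log^*N)$ secret states are necessary and sufficient to come within a sufficiently large constant factor of the static optimum. In bits, the threshold is $\log_2\log^*N\pm O(1)$. The lower bounds also hold for approximate privacy with additive parameter at most $n^{-1/\sqrt\epsilon}$.

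## 1 Introduction

### 1.1 Privacy for a Growing Database

Consider an agency that reports, every month, the fraction of all records collected so far that have some property. An early record affects every report. Its influence on the $t$th report is proportional to $1/t$, and these influences have a divergent sum.

We use the parameters of [Kim17]. A mechanism is $(\epsilon,\delta)$-useful if, with probability at least $1-\delta$, every answer has error at most $\epsilon$. Its differential privacy [DMNS06] is measured by a pair $(\alpha,\tau)$. For one report on $n$ rows, with $\tau=0$ and constant $\delta$, the best possible $\alpha$ is $\Theta(1/(\epsilon n))$. We therefore call $\alpha\epsilon n$ the *loss* of a mechanism.

### 1.2 Sequential Composition and Public Memory

Kim [Kim17] runs the median mechanism [RR10] in phase $t$ with a privacy parameter proportional to $1/t$. Composition then costs a factor $H_K=\sum_{t\le K}1/t$. Kim's memory mechanism also retains what earlier answers have revealed, and its analysis gives the same factor. Both mechanisms read the data only through queries on the current database, and an analyst can reconstruct their memory from their outputs.

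Cummings, Krehbiel, Lai and Tantipongpipat [CKLT18] obtain guarantees for many queries that do not depend on $K$. Their pure privacy bounds require $n$ of order at least $1/(\alpha\epsilon^3)$, so they do not determine the loss for a single query.

Continual counting [DNPR10, CSS11] and its extension to general linear queries [QY22] instead correlate the noise over time. In our setting it suffices to perturb each batch once and add up the noisy batch counts. This gives constant loss, so the lower bounds for continual counting [BDL26, HL26] do not force any growth here. However, a curator who has merged the batches must now remember the accumulated noise and keep it secret.

### 1.3 Secret Memory

We study the range between these two designs. The merged database and the published transcript are free to read, and we count only the additional secret state carried between phases.

The closest work concerns the total space of private streaming algorithms. Dinur, Stemmer, Woodruff and Zhou [DSWZ23] prove a space lower bound under cryptographic assumptions. Epasto, Lyu and Manurangsi [ELM26] prove unconditional bounds for user-level problems such as counting distinct elements. The space used by linear noise generators is studied in [DMPST24, AY25]. We know of no earlier trade-off between secret state and the harmonic loss.

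### 1.4 Our Results

All results concern one fixed, nonconstant predicate and the model of Definition 2.1. Let $N=\min(K,1/\epsilon)$ be sufficiently large, and fix $\delta\in(0,1/4]$. The upper bounds have $\tau=0$. The lower bounds assume $\epsilon n\ge1$ and $\tau\le n^{-1/\sqrt\epsilon}$.

1. With public memory alone, the optimal loss is $\Theta(\log^2N)$ (Theorem 3.1). One logarithm is the harmonic sum, and the other pays for accuracy in all phases at once. Independent Laplace noise is optimal up to a constant.

2. For every $r\ge1$, a mechanism with $24r+9$ secret states has loss $O(\log^{(r)}N)$, where $\log^{(r)}$ is the $r$-fold logarithm (Corollary 4.2). Thus a constant number of states already reduces the loss to $O(\log\log N)$, or to any fixed iterated logarithm.

3. For an absolute constant $C$, every mechanism with $S$ states has loss at least $\log^{(CS)}N$, whenever this quantity exceeds $1$ (Theorem 5.1). Hence the number of states needed to keep the loss below a sufficiently large constant is $\Theta(\log^*N)$ (Corollary 5.2).

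The restrictions matter. A curator who knows each row's arrival phase can resample any secret state from its conditional distribution, and so needs none. For moderate $\tau$, independent Gaussian noise already has bounded loss. The exponentially small $\tau$ of [Kim17] is within our range when $\epsilon$ is small and $n\le e^{1/\epsilon}$. Finally, loss is measured against the optimal static mechanism. We do not claim that a factor $H_K$ is needed on top of the median mechanism's much larger sample requirement.

Section 2 defines the model and gives a reduction used in both lower bounds. Section 3 treats public memory. Section 4 presents the new mechanism, and Section 5 proves the lower bound for $S$ states. Section 6 lists open questions.

## 2 Preliminaries

We write $\log$ for the base-two logarithm. The function $\log^{(r)}$ applies $x\mapsto\max(1,\log x)$ a total of $r$ times, and $\log^*x$ is the least $r$ with $\log^{(r)}x=1$. Let $\operatorname{tow}(0,x)=x$ and $\operatorname{tow}(r+1,x)=2^{\operatorname{tow}(r,x)}$. *Octave $e$* is the set $\{2^e,\ldots,2^{e+1}-1\}$, and $e(t)$ is the octave containing $t$. The sum of $1/t$ over an octave is at most $1$. The distribution $\operatorname{Lap}(b)$ has density $\exp(-|x|/b)/(2b)$.

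Fix a nonconstant predicate $f$ and $0<\epsilon\le1/2$. In phase $t\in[K]$ a batch of $n$ rows arrives, giving a database $D_t$ of $tn$ rows. The fraction of its rows that satisfy the predicate is $f(D_t)$. Two input streams are neighbors if they differ in one row.

**Definition 2.1.** A *mechanism with $S$ states* proceeds as follows. In phase $t$ it receives $t$, the unordered multiset $D_t$, its earlier messages $y_1,\ldots,y_{t-1}$, and a state $W_{t-1}\in[S]$. Using fresh randomness and unlimited computation, it chooses a state $W_t\in[S]$ and publishes a message $y_t$. The message contains an answer $a_t$ and may contain anything else.

**Definition 2.2.** The mechanism is $(\alpha,\tau)$-*differentially private* if its transcripts $y,y'$ on neighboring streams satisfy $\Pr[y\in B]\le\exp(\alpha)\Pr[y'\in B]+\tau$ for every event $B$. It is $(\epsilon,\delta)$-*useful* if on every stream
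$$\Pr[\,|a_t-f(D_t)|\le\epsilon\text{ for all }t\in[K]\,]\ge1-\delta.$$

The next lemma explains why the results depend on $N$ rather than $K$. It uses geometrically spaced releases, as in [CKLT18].

**Lemma 2.3.** All phases $t\ge K_0=\lceil\epsilon^{-2}\rceil$ can be answered with no secret state, failure probability $\delta/2$, $\tau=0$ and loss $O(\log(2/\delta))$.

*Proof.* For $i\ge0$, let $t_i=\lceil K_0(1+\epsilon/2)^i\rceil$ and $\lambda_i=\ln(4(i+1)^2/\delta)$. In phase $t_i$ release $f(D_{t_i})+\operatorname{Lap}(\epsilon/(2\lambda_i))$, and repeat this answer until the next release. The true answer moves by at most $\epsilon/2$ in the meantime. Some noise value exceeds $\epsilon/2$ in magnitude with probability at most $\sum_i\exp(-\lambda_i)\le\delta/2$. By composition, the loss is at most
$$\sum_i2\lambda_i/t_i=O\bigl(\epsilon\log(2/(\epsilon\delta))\bigr)=O(\log(2/\delta)).\qquad\square$$

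**Definition 2.4.** An *$S$-state source* starts in a random state $W_0\in[S]$. At step $t$ it draws a new state $W_t\in[S]$ and a real output from a joint law that depends only on $t$ and $W_{t-1}$.

We identify a source with the law of its outputs. Any distribution on a finite product set that is proportional to
$$\sum_{w_0,\ldots,w_K\in[S]}m_0(w_0)\prod_{t=1}^Km_t(w_{t-1},w_t,u_t),\qquad m_t\ge0,\tag{2.1}$$
is an $S$-state source. Indeed, let $\beta_t(w)$ be the total weight of all continuations from state $w$ at time $t$, and use the transitions $m_t(w,w',u)\beta_t(w')/\beta_{t-1}(w)$. States of weight zero are never visited and may be given any transitions. In particular, conditioning such a source on a product event gives another $S$-state source.

The following lemma turns a mechanism into a source by conditioning on its transcript. We write $\mathbf1$ for the all-ones vector.

**Lemma 2.5.** Suppose an $(\epsilon,1/4)$-useful, $(\alpha,\tau)$-private mechanism has $S$ states, where $\epsilon n\ge1$, $\tau\le n^{-1/\sqrt\epsilon}$ and $K\le1/(10\sqrt\epsilon)$. Let $R=\lfloor n/2\rfloor$. There are an $S$-state source $Q$ on $\{0,\ldots,R\}^K$ and reals $b_1,\ldots,b_K$ with the following properties.

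(a) $Q(E_1\times\cdots\times E_K)\ge1/2$, where
$$E_t=\{x\in\{0,\ldots,R\}:|x-b_t|\le\epsilon nt,\ x\le R-4\epsilon nK\}.$$

(b) $Q(u)\le\exp(\alpha)Q(u+\mathbf1)+n^{-3K}$ for all $u\in\{0,\ldots,R-1\}^K$.

*Proof.* Use two types of row, only one of which satisfies $f$. For $u\in\{0,\ldots,R\}^K$, take a stream in which $D_t$ has $(t-1)R+u_t$ satisfying rows. This is possible because all increments lie in $[0,n]$. Replacing $u$ by $u+\mathbf1$ changes one row of the first batch.

Draw $u$ uniformly, run the mechanism, and let $Q_y$ be the posterior law of $u$ given the transcript $y$. By Definition 2.1, $Q_y$ has the form (2.1). Put $b_t=tna_t-(t-1)R$.

The event in (a) fails with probability at most $1/4+10\epsilon K^2\le0.35$. By Markov's inequality, $Q_y$ violates (a) with probability at most $0.7$. Privacy gives
$$\mathbb E_y\sum_{u\in\{0,\ldots,R-1\}^K}\bigl(Q_y(u)-\exp(\alpha)Q_y(u+\mathbf1)\bigr)_+\le\tau.$$
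Since $8\tau\le n^{-3K}$, property (b) fails with probability at most $1/8$. Some transcript therefore satisfies both. $\square$

## 3 Mechanisms with Public Memory

A mechanism with $S=1$ has no secrets between phases. This class contains both mechanisms of [Kim17].

**Theorem 3.1.** Fix $\delta\in(0,1/4]$. Suppose that $\epsilon n\ge1$, that $0\le\tau\le n^{-1/\sqrt\epsilon}$, and that $N$ is sufficiently large. The optimal loss of an $(\epsilon,\delta)$-useful mechanism with one state is $\Theta(\log^2N)$.

*Proof.* For the upper bound, add independent $\operatorname{Lap}(\epsilon/\ln(4t^2/\delta))$ noise in each phase $t<K_0$, and then apply Lemma 2.3. The early phases fail with probability at most $\delta/2$. Their loss is $\sum_t\ln(4t^2/\delta)/t=O(\log^2N)$.

For the lower bound, replace $K$ by $\min(K,\lfloor1/(10\sqrt\epsilon)\rfloor)=\Omega(\sqrt N)$ and apply Lemma 2.5. Since $S=1$, the source $Q$ is a product of laws $q_t$. Let
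$$\theta_t=\max\{1-q_t(E_t),\,1/(2K)\},\qquad M_t=\lceil3\epsilon nt\rceil\le4\epsilon nt.$$
Property (a) gives $\theta_t\le1/2$ and $\sum_t\theta_t\le2$.

The interval $E_t$ has at most $M_t$ points, so it contains a point $x$ with $q_t(x)\ge1/(2M_t)$. The $M_t$ integers following $E_t$ are at most $R$, and one of them has mass at most $\theta_t/M_t$. Walk right from $x$ to the first later point with mass at most $\theta_t/M_t$. This takes at most $2M_t$ steps, so some step starts at a point $u_t$ with
$$q_t(u_t)\ge\theta_t/M_t,\qquad q_t(u_t+1)\le(2\theta_t)^{1/(2M_t)}q_t(u_t).$$
The resulting vector has $Q(u)\ge(8\epsilon nK^2)^{-K}\ge n^{-K}$. Property (b) now yields
$$\alpha\ge\frac1{8\epsilon n}\sum_{t=1}^K\frac1t\ln\frac1{2\theta_t}-2n^{-2K}.$$
All terms in the sum are nonnegative. By Jensen's inequality and $\sum_t\theta_t\le2$, a complete octave $e$ contributes at least $(e-2)(\ln2)/2$. The sum is therefore $\Omega(\log^2K)$. $\square$

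## 4 The Ratchet Mechanism

### 4.1 Mechanism

Independent noise has harmonic loss because a transcript can be slightly biased in every octave, and each octave then leaks information about the same row. We add a rare branch in which the early noise is very wide and the later noise may be biased. If a transcript is biased at a late time, this branch becomes its most likely explanation. Under that explanation the early answers reveal almost nothing, so the leaks do not add up.

A small bias must be placed long after the wide noise to pay for it, and a larger bias can be placed sooner. A tower of bias levels covers all cases. The level can only increase, which gives the mechanism its name.

Fix an integer $\ell_0\ge C_0\log(2/\delta)$, where $C_0$ is a sufficiently large absolute constant, and let
$$\ell_{j+1}=\lceil2^{\sqrt{\ell_j}}\rceil.$$
We use throughout that any fixed power of $\ell_j$ is much smaller than $\ell_{j+1}$, and that any fixed power of $\ell_{j+1}$ is much smaller than $2^{\ell_j}$.

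**Levels.** The levels are the integers and $-\infty$. Levels $0$ and $-\infty$ are always *open*. Any other level $j$ is open in phase $t$ if $e(t)\ge4\ell_{|j|-1}$. Let $J(t)$ be the largest open level.

A *legal schedule* starts at level $0$ or $-\infty$, uses only open levels, and never moves down. On entering a finite level $j$ in phase $t$, it chooses a *deadline* $d$ from the two smallest multiples of $4\ell_{|j|}$ greater than $e(t)$. It may remain at that level only in octaves below $d$.

Thus a visit to level $j$ meets at most $8\ell_{|j|}$ octaves, and any visit meeting at most $\ell_{|j|}$ octaves can be given a deadline. Throughout a visit, the deadline remains one of the next two multiples, so it takes one bit to store. When the deadline arrives, level $j+1$ is open.

**Noise.** Let $V(x)=1/(1-x^2)$ on $(-1,1)$. Noise with a density such as $\exp(-V)$ was used by Dagan and Kur [DK22]. For $j\ge0$, let $V_j$ agree with $V$ where $V\le\ell_j^2$, and continue along the two tangent lines to all of $\mathbb R$. Put $\psi_j=V_j'$, and let $p_j$ be the density proportional to $\exp(-V_j)$.

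For a sign $\chi\in\{-1,0,1\}$, the noise density at level $j\ge0$ is
$$p_{j,\chi}(x)=p_j(x)\bigl(1+\chi\,\ell_{j+1}^{-12}\psi_{j+1}(x)\bigr).$$
This integrates to one because $p_j$ is even and $\psi_{j+1}$ is odd. At a finite level $j<0$ the noise is $\operatorname{Lap}(\ell_{|j|}^2)$. At level $-\infty$ it is $\operatorname{Lap}(\ell_{J(t)}^2)$.

**Algorithm 1** (the ratchet mechanism).

- In phase $1$:
  - With probability $\delta/2$, start at level $-\infty$. Otherwise start at level $0$ with a uniformly chosen deadline.
  - Draw the sign uniformly.
- In each phase $t\ge2$:
  - If the deadline has arrived, choose uniformly among the legal next pairs of level and deadline. If it has not, do so with probability $t^{-2}$, and otherwise keep the current pair.
  - Independently, redraw the sign uniformly with probability $t^{-2}$.
- In every phase $t$:
  - Draw $\xi_t$ from the density for the current level and sign.
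  - Publish $a_t=f(D_t)+\epsilon\xi_t$.

**Theorem 4.1.** For $0<\delta\le1/2$, the ratchet mechanism uses at most $12J(K)+9$ states, is $(\epsilon,\delta)$-useful, and is $(17\ell_0^5/(\epsilon n),0)$-differentially private.

There are $2J(K)+1$ finite levels with two deadlines each, one further level, and three signs. This gives the number of states. Utility and privacy are proved in the next two subsections.

**Corollary 4.2.** For every $r\ge1$ and $0<\delta\le1/2$, there is an $(\epsilon,\delta)$-useful mechanism with $24r+9$ states, $\tau=0$, and loss $O(\log^{(r)}N+\log^5(2/\delta))$. The implied constant is absolute.

*Proof.* Run Algorithm 1 with failure probability $\delta/2$ on the phases before $K_0$, taking
$$\ell_0=\lceil\max\{C_0\log(4/\delta),\log^{(r+1)}N\}\rceil.$$
Use Lemma 2.3 afterwards. Since $\ell_{j+2}\ge2^{\ell_j}$, we have $\ell_{2r}\ge\log N$. Algorithm 1 runs for at most $2N^2$ phases, so level $2r+1$ never opens. Finally, $(\log^{(r+1)}N)^5=O(\log^{(r)}N)$. $\square$

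### 4.2 Utility Analysis

We first record the properties of the densities used in both analyses.

**Lemma 4.3.** For $0\le i\le j$ and every sign $\chi$:

(a) $|\psi_j|\le2\ell_j^4$, and $|\psi_j'|\le10\ell_j^6$ wherever the derivative exists.

(b) $p_i\ge(1-5\exp(-\ell_i^2))\,p_j$ pointwise.

(c) $p_{j,\chi}(x)\le5\exp(-|x|)$, and $p_{j,\chi}$ has mass at most $5\exp(-\ell_j^2)$ outside $[-1,1]$.

*Proof.* Part (a) follows from $V'=2xV^2$ and $V''=2V^2+8x^2V^3$. The two tangent lines have slopes of magnitude at least one. Hence $V_j(x)\ge|x|$, and the linear pieces contribute at most $2\exp(-\ell_j^2)$ to $\int\exp(-V_j)$. Convexity gives $V_i\le V_j\le V$. The normalizing constant of $p_j$ therefore lies between $I$ and $I+2\exp(-\ell_j^2)$, where $I=\int_{-1}^1\exp(-V)>0.4$. Parts (b) and (c) follow, because the sign multiplies the density by at most two and does not change the mass of a symmetric set. $\square$

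**Lemma 4.4.** The ratchet mechanism is $(\epsilon,\delta)$-useful.

*Proof.* With probability $1-\delta/2$ the schedule starts at level $0$. It then uses level $j$ only in octaves below $\sum_{i\le j}8\ell_i\le16\ell_j$. Given such a schedule, some $|\xi_t|$ exceeds one with probability at most
$$\sum_{j\ge0}2^{16\ell_j}\cdot5\exp(-\ell_j^2)\le\delta/2.\qquad\square$$

### 4.3 Privacy Analysis

Fix an arbitrary vector $\xi\in\mathbb R^K$. A *history* consists of a legal schedule, whose levels we write as $L_t$, and a sequence of signs $\chi_t$. Its *likelihood* is the product of its noise densities at $\xi$.

A history has a *violation* $(j,a,b)$ if $j\ge1$, the phases $a\le b$ lie in one octave $e$, the level is $j$ throughout $[a,b]$, and
$$\Bigl|\sum_{t=a}^b\psi_j(\xi_t)\Bigr|>2^e\ell_j^{-2}.\tag{4.1}$$
Since level $j$ is open, a violation has $e\ge4\ell_{j-1}$. The next lemma shows that a history with a violation is a poor explanation of $\xi$.

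**Lemma 4.5.** For every $\xi$, the posterior probability of a given violation in octave $e$ is at most $\exp(-2^{e/3})$.

*Proof.* Put $i=j-1$ and $\ell=\ell_j$. We map every history with the violation to a history of much greater likelihood.

*The new history.* Define levels $\lambda_t$ for $t\le b$ by working backwards from octave $e$. Assign $\ell_i$ octaves to level $i$, then $\ell_{|i-1|}$ octaves to level $i-1$, and so on, giving $\ell_{|k|}$ octaves to each level $k\le i$ until phase $1$ is reached. Wherever the assigned level is not open, replace it by $-\infty$.

The nonnegative levels lie in octaves above $e-2\ell_i\ge2\ell_i$, where they are open. The replacements form an initial segment containing phase $1$. Hence $\lambda$ is legal.

Set $L'_t=\min(L_t,\lambda_t)$ for $t\le b$, and keep the old levels and deadlines after $b$. Both $L$ and $\lambda$ are nondecreasing, so each visit of $L'$ in $[1,b]$ is contained in a visit of $L$ or of $\lambda$ to the same level. It can inherit that visit's deadline. If $b<K$, the move at $b+1$ is legal because $L'_b=i<L_{b+1}$.

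Let $a'\le a$ be the first phase in which $L$ equals $j$. Set $\chi'_t=0$ on $[a',a)$, and set $\chi'_t$ to the sign of the sum in (4.1) on $[a,b]$. Keep the other signs.

*The gain in likelihood.* Let $t_0=2^{e-\ell_i+1}$, the first phase with $\lambda_t=i$. A phase $t\in[t_0,b]$ is unchanged if $t<a'$. Otherwise its level changes from $j$ to $i$. By Lemma 4.3(a,b), its log-likelihood then increases by at least
$$\ln\bigl(1+\chi'_t\ell^{-12}\psi_j(\xi_t)\bigr)-\ell^{-16}.$$
The last term covers both the factor in Lemma 4.3(b) and the old sign, whose factor is at most $1+2\ell_{j+1}^{-8}$. Using (4.1) and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the total gain on $[t_0,b]$ is at least $2^e(\ell^{-14}-6\ell^{-16})$.

Now take $t<t_0$. If $L'_t\ge0$, the density falls by a factor of at most two. If $L'_t=L_t<0$, it is unchanged. In the remaining case, phase $t$ was assigned a level $-k$ with $k\ge1$. Its new density is Laplace with scale between $1$ and $\ell_k^2$, and this scale is at least the old one if the old density was also Laplace. By Lemma 4.3(c), the log-likelihood falls by at most $\ln(10\ell_k^2)\le\ell_{k-1}$.

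For $k\ge2$, at most $t_02^{-\ell_{k-1}}$ phases were assigned level $-k$. The total decrease before $t_0$ is therefore at most
$$t_0\Bigl(1+\ell_0+\sum_{k\ge2}\ell_{k-1}2^{-\ell_{k-1}}\Bigr)\le4\ell_02^{e-\ell_i}\le2^e\ell^{-16}.$$
The net gain is at least $2^e(\ell^{-14}-7\ell^{-16})\ge2^{e/2}$, because $e\ge4\ell_i$.

*The cost in prior probability.* Fix $a'$ and the new history. Its preimages differ from it only in the schedule on $[1,b]$ and the signs on $[a',b]$. The transition probabilities for these portions, including the transitions into phase $b+1$, sum to at most one over the preimages. All other transition probabilities are shared with the new history.

Up to phase $b+1$, the new schedule changes level $O(e)$ times. In the affected range, the new sign changes at most three times. Each change has probability at least $2^{-O(e)}$. The probabilities of staying put have product bounded below by a constant, and the initial level has probability $\delta/2\ge2^{-e}$.

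Summing over $a'$, the preimages have total prior probability at most $2^{O(e^2)}$ times that of the new history. The violation therefore has posterior probability at most $2^{O(e^2)}\exp(-2^{e/2})\le\exp(-2^{e/3})$. $\square$

**Lemma 4.6.** The ratchet mechanism is $(17\ell_0^5/(\epsilon n),0)$-differentially private.

*Proof.* Let $p$ be the joint density of $\xi$. Changing a row in batch $s$ either leaves the output law unchanged or translates $\xi$ by $\pm(\epsilon n)^{-1}(\mathbf 1[t\ge s]/t)_t$. Along this direction $p$ is positive, continuous and piecewise smooth. It suffices to prove
$$\Bigl|\sum_{t\ge s}\frac1t\,\partial_t\ln p(\xi)\Bigr|\le17\ell_0^5.$$
The sum is the posterior average, over histories, of the same derivative of the log-likelihood. We bound its parts in turn.

- Level $-\infty$ contributes at most $\sum_j4\ell_j/\ell_j^2\le1$, since $J(t)=j$ only in octaves below $4\ell_j$.
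- The finite negative levels contribute at most $\sum_j8\ell_j/\ell_j^2\le1$.
- The factors involving the sign contribute at most $\sum_j8\ell_j\cdot20\ell_{j+1}^{-6}\le1$.
- The density $p_0$ contributes at most $8\ell_0\cdot2\ell_0^4=16\ell_0^5$.

What remains is the sum of $-\psi_j(\xi_t)/t$ over phases $t\ge s$ at levels $j\ge1$. Within one octave, the phases at a given level form an interval. If the octave has no violation, summation by parts bounds that interval's contribution by $\ell_j^{-2}$. All such octaves contribute at most $\sum_j8\ell_j^{-1}\le1$.

An octave $e$ with a violation contributes at most $2^e$, because $2\ell_j^4\le2^e$ for every open $j\ge1$. There are at most $e4^e$ possible violations in that octave. By Lemma 4.5, these octaves contribute at most
$$\sum_{e\ge4\ell_0}e\,8^e\exp(-2^{e/3})\le1$$
to the posterior average. The total is at most $16\ell_0^5+5$. $\square$

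## 5 A Lower Bound for Secret Memory

### 5.1 Statement and Reduction

**Theorem 5.1.** There is an absolute constant $C$ such that the following holds. Let $A\ge1$, $\epsilon n\ge1$, $\tau\le n^{-1/\sqrt\epsilon}$ and $N\ge\operatorname{tow}(CS,A)$. Every $(\epsilon,1/4)$-useful, $(\alpha,\tau)$-differentially private mechanism with $S$ states has $\alpha\epsilon n\ge A$.

**Corollary 5.2.** Fix $\delta\in(0,1/4]$ and a sufficiently large constant $\Lambda=\Lambda(\delta)$. For $\epsilon n\ge1$ and $N\to\infty$, the least number of states of an $(\epsilon,\delta)$-useful, $(\Lambda/(\epsilon n),0)$-differentially private mechanism is $\Theta(\log^*N)$.

*Proof.* Apply Corollary 4.2 with $r=\log^*N$, and Theorem 5.1 with $A=2\Lambda$. $\square$

We derive the theorem from a statement about sources. For a source $P$, let $\widetilde P$ be the density obtained by adding independent $\operatorname{Lap}(1)$ noise to each output. This is again a source with the same states.

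**Proposition 5.3.** There is an absolute constant $C'$ with the following property. Let $A\ge1$ and $K\ge\operatorname{tow}(C'S,A)$. Let $P,Q$ be $S$-state sources of length $K$, where every transition of $P$ has its output in $[-1,1]$. There is $G_0\in[4,K]$ such that, for every $G\in[G_0/2,G_0]$, some $z\in\mathbb R^K$ satisfies
$$\widetilde P(z)\ge\exp(3AG)\,\widetilde Q(z+h),\qquad\text{where }h_t=G/t.$$

*Proof of Theorem 5.1.* Replace $K$ by $\min(K,\lfloor1/(10\sqrt\epsilon)\rfloor)$ and apply Lemma 2.5. Let $P$ be $Q$ conditioned on $E_1\times\cdots\times E_K$. Let $Q'$ be the equal mixture of $Q$ and the uniform law on $\{0,\ldots,R\}^K$. Both are $(S+1)$-state sources, and every transition of $P$ at step $t$ can be taken to have its output in $E_t$.

For a positive integer $g\le\epsilon nK$ and $u$ in the support of $P$, iterating Lemma 2.5(b) gives
$$P(u)\le2\exp(\alpha g)\bigl(Q(u+g\mathbf1)+gn^{-3K}\bigr)\le4\exp(\alpha g)\,Q'(u+g\mathbf1).$$
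Change coordinates to $(u_t-b_t)/(\epsilon nt)$ and add the Laplace noise. With $G=g/(\epsilon n)$, we obtain
$$\widetilde P(z)\le4\exp(\alpha\epsilon nG)\,\widetilde{Q'}(z+h)\quad\text{for all }z.$$
If $C$ is large enough, Proposition 5.3 applies to $P$ and $Q'$. Since $\epsilon n\ge1$, we can choose $g$ so that $G\in[G_0/2,G_0]$. Then $\alpha\epsilon n\ge3A-(\ln4)/G\ge A$. $\square$

### 5.2 Comparing Two Sources

We compare $P$ and $Q$ on data drawn from $P$ and shifted slightly. When their predictions differ noticeably, $Q$ loses likelihood faster than the shift can compensate. When their predictions agree extremely closely, $Q$ gains almost nothing. With few states there is a scale at which, at most times, no intermediate case occurs.

The argument is a quantitative form of the idea that two predictors either merge or separate [Kak48, BD62]. A related dichotomy holds for finite-state gamblers [SS72]. We also use the classical fact that the predictions of a finite-state source lie in a space of bounded dimension [Gil59].

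Regard $\widetilde P$ and $\widetilde Q$ as one source on the disjoint union of their states. For a window $I$ of consecutive steps, let $q_I(\cdot\mid x)$ be the density of its outputs when the state just before $I$ has distribution $x$. Extend this linearly to all $x\in\mathbb R^{2S}$. For $x\ge0$, the Laplace noise ensures that
$$q_I(z+v\mid x)\le\exp(\|v\|_1)\,q_I(z\mid x).\tag{5.1}$$

Let $d_t(w)$ be the largest dimension of a subspace of $\mathbb R^{2S}$ on which
$$\|q_{(t,t+w]}(\cdot\mid x)\|_1\le\exp(-2w)\|x\|_1.\tag{5.2}$$
Marginalization contracts the $L^1$ norm, so $d_t(w)$ is nonincreasing in $w$.

For this subsection, fix a sufficiently large $w$ and some $\ell\ge2w$. Call time $t$ *good* if $d_t(w)=d_t(\ell)$, and set
$$c=\exp(-4w)/128,\qquad\theta=c/(4w).$$

**Lemma 5.4.** Let $t$ be good, and let $\pi,\phi$ be distributions on the $2S$ states with
$$\|q_{(t,t+w]}(\cdot\mid\pi-\phi)\|_1\le\exp(-2w)/4.$$
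Then $\pi=\phi+\rho+\kappa$, where $\|\rho\|_1\le1/2$ and $\|q_{(t,t+\ell]}(\cdot\mid\kappa)\|_1\le3\exp(-2\ell)$.

*Proof.* Let $U$ be a subspace attaining $d_t(\ell)$, and put $x=\pi-\phi$. It suffices to show that $x$ is within $\ell_1$ distance $1/2$ of $U$, since a nearest point then has norm at most $5/2$.

Suppose it is not. Every $y=u+\lambda x$ with $u\in U$ satisfies $|\lambda|\le2\|y\|_1$, and hence $\|u\|_1\le5\|y\|_1$. Therefore
$$\|q_{(t,t+w]}(\cdot\mid y)\|_1\le\bigl(5\exp(-2\ell)+\tfrac12\exp(-2w)\bigr)\|y\|_1\le\exp(-2w)\|y\|_1.$$
Thus $U+\mathbb Rx$ satisfies (5.2), contradicting $d_t(w)=\dim U$. $\square$

Call a window $I=(s,s']$ *regular* if $\ell/2\le|I|\le\ell$ and at least half the times in every prefix of $s,s+1,\ldots,s'-1$ are good.

**Lemma 5.5.** Let $I$ be regular, let $\pi,\phi$ be any state distributions, and let $\|v\|_\infty\le\theta$. If $Z\sim q_I(\cdot\mid\phi)$, then
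$$\mathbb E\ln\frac{q_I(Z+v\mid\pi)}{q_I(Z+v\mid\phi)}\le2\ln(6/c).$$

*Proof.* Put $t_1=s$, which is good. Repeatedly choose the first good time at least $w$ after the previous choice, as long as it is at most $s'-w$. This gives times $t_1,\ldots,t_r$, and we set $t_{r+1}=s'$. At most $kw$ good times lie in $[s,t_k)$. Regularity therefore gives
$$t_k-s\le2kw\qquad(k\le r+1).\tag{5.3}$$

Fix a data vector $z$. Write $q_k(x)$ for the density of its coordinates in $(t_k,t_{k+1}]$, and $\bar q_k(x)$ for the density of its coordinates in $(t_k,s']$, starting from $x$ at time $t_k$. Let $\phi_k$ be the posterior state distribution at time $t_k$, given the initial distribution $\phi$ and the coordinates up to $t_k$.

We define numbers $X_k$ and distributions $\pi_k$ that depend only on the coordinates up to $t_k$. Start with $X_1=1$ and $\pi_1=\pi$. If $\pi_k,\phi_k$ satisfy the hypothesis of Lemma 5.4 at time $t_k$, take its decomposition, and let $\kappa_k=\kappa$ and $x_k$ be the positive part of $\rho$. Otherwise let $\kappa_k=0$ and $x_k=\pi_k$. In both cases,
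$$\bar q_k(\pi_k)\le\bar q_k(\phi_k)+|\bar q_k(\kappa_k)|+\bar q_k(x_k).\tag{5.4}$$
Define
$$X_{k+1}=X_k\frac{q_k(x_k)}{q_k(\phi_k)},\qquad Y_k=X_k\frac{|\bar q_k(\kappa_k)|}{\bar q_k(\phi_k)}.$$
Let $\pi_{k+1}$ be the posterior state distribution obtained from $x_k$, choosing it arbitrarily if $x_k=0$. Since $\bar q_k(x_k)=q_k(x_k)\bar q_{k+1}(\pi_{k+1})$, and likewise for $\phi_k$, iterating (5.4) gives
$$\frac{q_I(z\mid\pi)}{q_I(z\mid\phi)}\le\sum_{k=1}^{r+1}X_k+\sum_{k=1}^rY_k.\tag{5.5}$$

First evaluate these quantities at $z=Z$. Given the past, the expectation of $\sqrt{q_k(x_k)/q_k(\phi_k)}$ is $\int\sqrt{q_k(x_k)q_k(\phi_k)}$. In the first case this is at most $1/\sqrt2$, because $x_k$ has mass at most $1/2$. In the second case the two probability densities have total variation distance at least $\exp(-2w)/8$, so the integral is at most $\sqrt{1-\exp(-4w)/64}$. Both bounds are at most $1-c$. Hence
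$$\mathbb E\sqrt{X_k}\le(1-c)^{k-1}.$$
Also $\mathbb EX_k\le1$, so Lemma 5.4 gives $\mathbb EY_k\le3\exp(-2\ell)$ and $\mathbb E\sqrt{Y_k}\le2\exp(-\ell)$.

Now evaluate them at $z=Z+v$. By (5.1) and (5.3), the density of the coordinates that determine $X_k$ increases by a factor of at most $\exp(2kw\theta)=\exp(ck/2)$. The density of the whole window increases by a factor of at most $\exp(\theta\ell)$. Taking square roots in (5.5), we obtain
$$\mathbb E\sqrt{\frac{q_I(Z+v\mid\pi)}{q_I(Z+v\mid\phi)}}\le\sum_{k\ge1}\exp(ck/2)(1-c)^{k-1}+2\ell\exp(\theta\ell-\ell)\le6/c.$$
Jensen's inequality completes the proof. $\square$

### 5.3 The Cost of a Small Shift

A source can absorb one particular shift by changing its state. It cannot absorb all of $S+1$ equally spaced shifts, because translates of a density are linearly independent.

**Lemma 5.6.** Let $\mu$ be the density of a variable in $[-1,1]$ plus independent $\operatorname{Lap}(1)$ noise. Let $F\subset L^1(\mathbb R)$ be a subspace of dimension at most $S$, and let $0<b\le1$. For some $j\in\{0,\ldots,S\}$, the function $\mu(\cdot-jb)$ has $L^1$ distance at least $(b/(32S))^S$ from $F$.

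*Proof.* Choose a nearest $f_j\in F$ for each $j$. There are real coefficients with $\sum_ja_jf_j=0$ and $\sum_j|a_j|=1$. Put $B(x)=\sum_ja_jx^j$. For every real $\omega$, the largest of the distances is at least
$$\Bigl\|\sum_ja_j\mu(\cdot-jb)\Bigr\|_1\ge|\widehat\mu(\omega)|\,|B(\exp(\mathrm i\omega b))|.$$
For $0\le\omega\le1$ we have $|\widehat\mu(\omega)|\ge(\cos1)/2\ge1/4$.

The $S+1$ points $\exp(\mathrm ikb/S)$, for $0\le k\le S$, are at pairwise distance at least $b/(2S)$. Each of their Lagrange basis polynomials has coefficient $\ell_1$ norm at most $(4S/b)^S$. Thus $|B|\ge(b/(4S))^S/(S+1)$ at one of these points. The lemma follows from $4(S+1)\le8^S$. $\square$

**Lemma 5.7.** Let $I\subset(2^e,2^{e+1}]$ be regular, and let $h_t=G/t$ with $0<G\le\theta2^e/S$. Let $\phi$ be a distribution on the states of $P$, and let $\pi$ be any state distribution. Some $z$ satisfies
$$\ln\frac{q_I(z\mid\phi)}{q_I(z+h\mid\pi)}\ge\frac{\gamma G\ell}{2^e}-2\ln(6/c),\qquad\text{where }\gamma=\frac1{4S^2}\Bigl(\frac\theta{128S^2}\Bigr)^{2S}.$$

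*Proof.* Let $M=\lfloor\theta2^e/(SG)\rfloor\ge1$. Then $\theta/(4S)\le Mh_t\le\theta/S$ on $I$. For $Z\sim q_I(\cdot\mid\phi)$, define
$$\Psi(i)=\mathbb E\ln q_I(Z+ih\mid\phi).$$
These values are finite, because the outputs of $P$ are bounded.

The difference $\Psi(0)-\Psi(jM)$ is a Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, it is at least
$$\frac12\sum_{t\in I}\mathbb E\,\|\mu_t(\cdot-jMh_t)-\nu_{t,j}\|_1^2.$$
Here $\mu_t$ is the conditional density of output $t$ given the earlier coordinates of $Z$, and $\nu_{t,j}$ is the same conditional density evaluated at the earlier coordinates of $Z+jMh$. Every $\nu_{t,j}$ lies in the span of the $S$ one-step densities of $\widetilde P$ at step $t$. Summing over $j$ and applying Lemma 5.6 inside the expectation gives
$$\sum_{j=0}^S\bigl(\Psi(0)-\Psi(jM)\bigr)\ge\frac\ell4\Bigl(\frac\theta{128S^2}\Bigr)^{2S}=S^2\gamma\ell.$$

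The term $j=0$ vanishes, so another term is at least $S\gamma\ell$. It telescopes into at most $SM$ consecutive differences. Hence, for some $0\le i<SM$,
$$\Psi(i)-\Psi(i+1)\ge\gamma\ell/M\ge\gamma G\ell/2^e.$$
Apply Lemma 5.5 with $v=(i+1)h$, whose coordinates are at most $\theta$. The claimed inequality then holds in expectation for $z=Z+ih$, and so it holds for some $z$. $\square$

### 5.4 Adding the Octaves

It remains to find a scale with many regular windows and join the vectors given by Lemma 5.7.

*Proof of Proposition 5.3.* Let $w_0$ be the least power of two that is at least $A$, $S$ and a sufficiently large absolute constant. Define
$$m_j=2^{2^{w_j}},\qquad w_{j+1}=4^{m_j},\qquad W=w_{16S}.$$
A suitable $C'$ ensures that $K\ge2^{2W+1}$.

*Choosing the scale.* Choose $e$ uniformly from $\{W,\ldots,2W-1\}$, and then choose $t$ uniformly in octave $e$. For each $t$, the sequence $d_t(w_0),\ldots,d_t(w_{16S})$ decreases at most $2S$ times. Thus some $j<16S$ has
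$$\Pr[d_t(w_j)\ne d_t(w_{j+1})]\le1/8.$$
Fix this $j$, and take $w=w_j$, $\ell=w_{j+1}$ and $m=m_j$.

Since $m$ divides $W$, there are $m$ consecutive octaves in this range whose average fraction of times that are not good is at most $1/8$. Write their union as $[T,2^mT)$, and put $G_0=\theta T/S$. Then $T\ge\ell$ and $4\le G_0\le K$. Fix $G\in[G_0/2,G_0]$.

*Choosing the windows.* Divide these octaves into blocks of $\ell$ times. Call a block *usable* if at least three quarters of its times are good. By Markov's inequality, the fraction of usable blocks, averaged over the $m$ octaves, is at least $1/2$.

In a usable block, consider the walk that steps up at good times and down at the others. It ends at least $\ell/2$ above its starting point. Cut the block at a minimum of the walk. The part after the cut has length at least $\ell/2$, and each of its prefixes is at least half good. It therefore gives a regular window.

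Partition all $K$ steps using the block boundaries and these cuts. The number of windows is at most $2\cdot2^mT/\ell+2\le4T2^{-m}$.

*Choosing the vector.* We construct $z$ one window at a time. At the start of window $I$, let $\phi_I$ be the posterior state distribution of $\widetilde P$ given the coordinates already chosen. Let $\pi$ be uniform on the states of $Q$. For any choice of $z$,
$$\widetilde P(z)=\prod_Iq_I(z_I\mid\phi_I),\qquad\widetilde Q(z+h)\le\prod_IS\,q_I(z_I+h_I\mid\pi).$$
On the regular window of each usable block, choose $z_I$ by Lemma 5.7. On every other window, choose $z_I$ with $q_I(z_I\mid\phi_I)\ge q_I(z_I+h_I\mid\pi)$. Such a point exists because both sides integrate to one.

Octave $e$ has $2^e/\ell$ blocks, so the positive terms from Lemma 5.7 sum to at least $\gamma Gm/2$. Each window costs at most $\ln S+2\ln(6/c)\le10w$. Consequently,
$$\ln\frac{\widetilde P(z)}{\widetilde Q(z+h)}\ge\frac{\gamma m}2G-40wT2^{-m}.$$
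Since $w\ge\max(A,S)$ is large, we have $\gamma\ge\exp(-w^3)$, and so $\gamma m/2\ge4A$. Also $40wT2^{-m}\le\theta T/(2S)\le G$. The right side is therefore at least $3AG$. $\square$

## 6 Conclusion

For one repeated query on an unordered growing database, under pure privacy and simultaneous accuracy, public memory improves on independent noise by at most a constant factor. Secret memory is far more effective, since each constant number of additional states reduces the loss to its logarithm. No bounded number of states removes the loss, and the number required is $\Theta(\log^*\min(K,1/\epsilon))$.

We have not determined the optimal loss for small fixed values such as $S=2$. Our lower bounds condition on all answers being accurate, so they do not cover mechanisms that promise only constant success probability in each phase separately. It also remains open how much secret state can be shared among many queries.
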